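# A Sharp Threshold for Statistically Lossless Summaries of Low-Rank Dynamic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank methods replace a dynamic network by a few numbers per node and per time bin. We ask when such a summary can keep all the statistical information, in the sense of vanishing Le Cam deficiency. We use the common subspace Poisson model of Romero, De Bie, Heard and Modell. The rank is fixed, the factors are bounded and well conditioned, and the intensities have a common order and are constant on $B$ time bins. With $N\to\infty$ nodes and of order $M\ge\max(N,B)$ events, the answer depends on $\lambda_*=M/(N(N+B))$.

If $\lambda_*\to\infty$, then $(N+B)\,\mathrm{polylog}\,M$ bits suffice. If $\lambda_*$ stays bounded, then $\Omega(M)$ bits are necessary at rank two. If $\lambda_*\to0$, then at rank two any deficiency bounded away from one requires $(1-o(1))M\log_2(1/\lambda_*)$ bits, and the constant is exact for our examples. The lower bounds come from a rigidity theorem. In these examples, a randomization that nearly preserves the law of the data must nearly reproduce the observed table of who interacted with whom, or of who was contacted when.

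## 1 Introduction

Records of messages, journeys and computer connections are long lists of events $(u,v,t)$. Their analysis usually starts by reducing the list to something much smaller. The ANIE method of Romero et al. [1] keeps a $D$-dimensional embedding of each node and a $D\times D$ matrix of empirical affinity coefficients for each of $B$ basis functions. Its two theorems concern consistency of the embedding and asymptotic normality of the coefficients.

The strongest improvement of such guarantees would be *asymptotic sufficiency*: every inference about the intensities could be made as well from the summary as from the events. In regular models of fixed dimension, short summaries with this property exist [2]. One might expect the same here once the number $M$ of events is much larger than the number of parameters, which is of order $N+B$.

We show that the true threshold is $M\asymp N(N+B)$. Each *pair* of nodes must interact many times, and each node must be active many times in each *bin*. Above the threshold, a modest enlargement of the ANIE output is sufficient. At or below it, the required length is at least proportional to the number of events, whatever the method. The sparsity range of [1, Theorem 4.1] lies entirely on this side.

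**Contributions.** Section 3 formulates the problem. Section 4 gives the short summary, the rigidity theorem for two families of rank-two networks, and the lower bounds on length. Section 5 draws consequences for ANIE and for Gaussian approximation. The proofs are in the appendix.

## 2 Related Work

**Common Subspace Estimation.** The model of [1] is a continuous-time version of that of Arroyo et al. [3]. Lei and Lin [4] remove the diagonal bias of the spectral estimator, and our pilot estimate uses their correction. Agterberg [5] determines statistical and computational limits for estimating the subspace and its error under Gaussian noise. Those bounds concern particular inferential targets. Ours concern all targets at once and all summaries.

**Approximate Sufficiency.** Deficiency is due to Le Cam [6]. The closest work is that of Hayashi and Tan [2], whose notion of a code we adopt. They show that $(q/2+o(1))\log_2 n$ bits are necessary and sufficient for $n$ observations from a regular family of fixed dimension $q$. Our results show that counting parameters gives the wrong answer for networks. The link between curvature and information loss goes back to Fisher and Efron [7], and the condition $n\gg q^2$ is familiar from normal approximation [8]. Our upper bound combines polynomial approximation of the log-likelihood [9] with Nussbaum's localization by sample splitting [10].

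**Embeddings and Memorization.** Seshadhri et al. [11] show that low-rank models cannot generate sparse graphs rich in triangles. Chanpuriya et al. [12] relate the cycle counts of restricted graph generators to the overlap of their outputs. In our setting the low-rank model is correct and the generator is unrestricted. Brown et al. [13] construct prediction tasks that force a learner to memorize its sample. We know of no earlier result showing that approximate sufficiency in a low-rank network model forces the retention of almost all edges.

## 3 Summaries of Dynamic Networks

### 3.1 A Regular Low-Rank Poisson Model

For each $(u,v)\in[N]^2$ we observe an independent Poisson process on $[0,1]$ with intensity $\Lambda_{uv}$. Write $Y$ for the data, and divide $[0,1]$ into equal bins $I_1,\dots,I_B$. When $B$ is a power of two, the functions constant on these bins are those spanned by the first $B$ Haar functions.

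**Definition 3.1 (Regular class).** Fix $D$ and $K\ge200$, and let $\rho>0$ be known. The class $\mathcal P$ consists of the intensities
$$\Lambda_{uv}(t)=\rho\,\xi_u^\top R_b\,\xi_v,\qquad t\in I_b,$$
where the $\xi_u^\top$ are the rows of $\sqrt N\,U$, the matrix $U\in\mathbb R^{N\times D}$ has orthonormal columns, and
$$|\xi_u|\le K,\qquad \|R_b\|_F\le K,\qquad \xi_u^\top R_b\xi_v\ge K^{-1},\qquad \frac1B\sum_bR_b^\top R_b\succeq K^{-2}I.$$

This is an incoherent, full-rank subclass of the COSIP model of [1], normalized as in the proof of their Theorem 4.1. Put
$$M=N^2\rho,\qquad \lambda_*=\frac{M}{N(N+B)}.$$
The expected number of events is of order $M$. Up to a factor of two, $\lambda_*$ is the smaller of $M/N^2$ and $M/(NB)$.

### 3.2 Sufficiency as a Simulation Problem

**Definition 3.2 (Codes).** A Markov kernel $Y\mapsto Y'$ has *error* at most $\delta$ on a family if, for every member, the laws of $Y'$ and $Y$ are within $\delta$ in total variation. A *$k$-bit code* is a kernel formed by a randomized encoder with at most $2^k$ outputs, followed by a randomized decoder. The family is $\mathcal P$ unless stated otherwise.

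The smallest error over decoders is the deficiency of the encoded summary. Running a procedure on $Y'$ instead of $Y$ changes its risk by at most $\delta$, for any loss in $[0,1]$. The definition does not ask $Y'$ to resemble $Y$: an independent draw from the true law would have error zero.

## 4 The Sufficiency Threshold

### 4.1 Above the Threshold: A Short Summary

**Theorem 4.1 (Short summaries).** *If $N\ge2$ and $\lambda_*\ge1$, there is a code with*
$$k\le C(N+B)(\log M)^{2D^2+3},\qquad \delta\le C\lambda_*^{-1/2},$$
*where $C$ depends only on $D$ and $K$.*

The code stores spectral pilot estimates and a few power sums for each node and bin. The first-order sums of a bin are rescaled empirical affinity coefficients. The second-order sums include variance estimates of the form used by ANIE. Appendix A gives the algorithm and Appendix B the proof.

### 4.2 Below the Threshold: Rigidity

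We use two families of rank-two networks. Each comes with a table $A$ of counts, whose cells are pairs of indices.

| | Pair family | Time family |
|---|---|---|
| Indices | nodes | nodes and bins (disjoint union) |
| $\Lambda_{uv}(t)$ for $t\in I_b$ | $\rho(\alpha_u+\alpha_v)$ | $\rho(\alpha_v+\alpha_b)$ |
| Cells | $\{u,v\}$ with $u\ne v$ | $\{v,b\}$ |
| Count in a cell | events between $u$ and $v$ | events received by $v$ in $I_b$ |
| Occupancy $\lambda$ | $2\rho$ | $N\rho/B$ |
| Size $m$ | $N$ | $\min(N,B)$ |

Let $n_i$ be the number of cells containing index $i$. Given $0<\tau\le1/64$ and unknown signs $\theta_i$, set
$$\alpha_i=\frac12+\frac{(-1)^i}{4}+a_i\theta_i,\qquad a_i=\sqrt{\frac{\tau}{\lambda n_i}}.$$
If $M\ge\max(N,B)$ and $m\ge2$, both families lie in $\mathcal P$ with $D=2$ (Appendix D). For a kernel $Y\mapsto Y'$, let $A'$ be the table of $Y'$.

**Theorem 4.2 (Rigidity).** *For every $\varepsilon\in(0,1)$ and $\lambda_0\ge1$ there are $c>0$ and $m_0$ with the following property. Take either family, with $M\ge\max(N,B)$, $\lambda\le\lambda_0$ and $m\ge m_0$. There is a positive $\tau\le\min(1/64,\sqrt\lambda/c)$ such that, whenever $\min(\delta,\lambda)\le c$, every kernel with error at most $\delta$ on the family satisfies*
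$$\mathbb P\bigl(\|A'-A\|_1\le\varepsilon M\bigr)\ge1-\delta-\varepsilon .$$
*Here the signs $\theta_i$ are independent and uniform.*

The theorem places no restriction on the length of the summary. In the pair family, any faithful synthetic network shares almost all its undirected edges with the observed one.

The proof is in Appendix C. The posterior of $\theta$ is an Ising model whose couplings are proportional to the counts. We build an ellipsoid adapted to these couplings, and show that $\theta$ tends to lie further out in the ellipsoid built from any substantially different table. All the shape matrices have the same diagonal. This cancels the contribution of the individual posterior variances, which would otherwise hide the effect.

### 4.3 The Number of Bits

**Theorem 4.3 (Lower bounds on length).** *Let $D=2$, $N\to\infty$ and $M\ge\max(N,B)$. Consider $k$-bit codes with error $\delta$.*

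*(a) If $\lambda_*$ is bounded and $\delta\to0$, then $k=\Omega(M)$.*

*(b) If $\lambda_*\to0$ and $\limsup\delta<1$, then*
$$k\ge(1-o(1))\,M\log_2(1/\lambda_*).$$

*(c) Let $\mathcal P_0$ be the union over $\tau\le\min(1/64,\lambda^{1/4})$ of the pair families if $B\le N$, and of the time families otherwise. Part (b) holds with the error measured only on $\mathcal P_0$. On $\mathcal P_0$ its bound is attained with vanishing error.*

Suppose in addition that $B$ grows at most polynomially in $N$. Then Theorems 4.1 and 4.3 show that **codes with $o(M)$ bits and vanishing error exist if and only if $\lambda_*\to\infty$**.

## 5 Consequences for Multiresolution Analysis

**Sparse Networks.** Theorem 4.1 of [1] takes $B$ fixed, $\rho\le1$ and $N\rho\gg\log^3N$. Stored with $O(\log N)$ bits per entry, the ANIE output then has $o(M)$ bits. At rank two it is therefore not asymptotically sufficient, and its deficiency tends to one if $\rho\to0$. The same holds for every refinement of that size.

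For $\rho=N^{-a}$ with $0<a<1$, a sufficient embedding at this precision needs $\Omega(N\rho)$ coordinates per node. This is the order of the cost of listing each node's neighbours.

**A Resolution Limit.** However dense the network is, the lower bound applies once $N\rho\lesssim B\le M$. Pooling over node pairs still leaves of order $M/B$ events in each bin. Nevertheless, lossless short summaries stop at $B\asymp M/N$, the resolution of a single node.

**Gaussian Approximation.** Coordinatewise normality, as in [1, Theorem 4.2], cannot be strengthened to equivalence with a low-dimensional Gaussian experiment.

**Corollary 5.1.** *Let $D=2$, $N\to\infty$, $M\ge\max(N,B)$ and $\lambda_*=O(1)$. Suppose $\mathcal P$ is asymptotically equivalent, in Le Cam's sense, to a Gaussian experiment on $\mathbb R^q$. Suppose its means, covariances and inverse covariances have norm at most $M^{C_0}$ for a fixed $C_0\ge1$. Then $q=\Omega(M/\log M)$.*

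## 6 Discussion and Conclusion

Low rank makes the intensities of a network easy to describe. We have shown that it makes the data easy to summarize without loss only when both the pair table and the node–time table are well filled.

The results have limitations. Deficiency is a worst case over parameters and decision problems, so our bounds do not say that ANIE has a poor estimation rate or detects changes badly. The lower bounds are stated for rank two. The leading constant is exact on $\mathcal P_0$, but we have not determined it on all of $\mathcal P$. We have not optimized the logarithms in Theorem 4.1, and we do not claim that its code is computationally efficient.

---

# Appendix

## A Full Algorithm

Given the counts $Y_{uvb}$, event times are uniform within bins, so we work with the counts. Put $\nu=\rho/(2B)$, and let $r$ be the degree in Lemma B.2. There are three subroutines.

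**Pilot.** The input is a Poisson array with means $\nu\,\xi_u^\top R_b\xi_v$.

1. Split its events by fair coins into arrays $X$ and $X'$.
2. Let $x_l$ range over the $NB$ rows of the matrices $X_b$. Let $\hat U$ contain the top $D$ eigenvectors of $\hat\Gamma=\sum_l(x_lx_l^\top-\operatorname{diag}x_l)$.
3. Let $\hat\xi_u^\top$ be the rows of $\sqrt N\hat U$, and put $\hat R_b=2\hat U^\top X'_b\hat U/(N\nu)$.
4. Project each $\hat\xi_u$ and $\hat R_b$ onto the Euclidean ball of radius $K$, and round the entries towards zero to multiples of $1/\lceil M\rceil$. Return the result $\hat\vartheta$.

**Sums$(Y;\hat\vartheta)$.** For every node, every bin and every monomial $f$ of degree at most $r$, return
$$\sum_{v,b}Y_{uvb}f(\hat R_b\hat\xi_v),\qquad \sum_{u,b}Y_{uvb}f(\hat R_b^\top\hat\xi_u),\qquad \sum_{u,v}Y_{uvb}f(\hat\xi_u\hat\xi_v^\top).$$

**Resample$(T;\hat\vartheta)$.** Draw an array of independent Poisson$(\nu)$ variables, conditioned on its Sums being $T$.

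**Encoder.** Split $Y=Y^1+Y^2$ by fair coins, and compute in order
$$\hat\vartheta_1=\mathrm{Pilot}(Y^1),\quad T_2=\mathrm{Sums}(Y^2;\hat\vartheta_1),\quad \tilde Y^2=\mathrm{Resample}(T_2;\hat\vartheta_1),$$
$$\hat\vartheta_2=\mathrm{Pilot}(\tilde Y^2),\quad T_1=\mathrm{Sums}(Y^1;\hat\vartheta_2).$$
Store $(\hat\vartheta_1,T_2,\hat\vartheta_2,T_1)$. If there are more than $M^2$ events, store a failure symbol instead, which is decoded as the empty network.

**Decoder.** Draw $\tilde Y^2$ from $\mathrm{Resample}(T_2;\hat\vartheta_1)$ conditioned on $\mathrm{Pilot}(\tilde Y^2)=\hat\vartheta_2$. Draw $\tilde Y^1=\mathrm{Resample}(T_1;\hat\vartheta_2)$, and return $\tilde Y^1+\tilde Y^2$.

## B Proof of Theorem 4.1

Constants in this section depend only on $D$ and $K$. Put
$$e_U^2=\frac1N\sum_u|\hat\xi_u-\xi_u|^2,\qquad e_R^2=\frac1B\sum_b\|\hat R_b-R_b\|_F^2.$$
We first replace $(U,R_b)$ by $(UO,O^\top R_bO)$, where the orthogonal matrix $O$ minimizes $\|\hat U-UO\|_F$. This leaves the intensities unchanged.

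**Lemma B.1.** *There is an event $\mathcal F$, determined by $X$, such that*
$$\mathbb P(\mathcal F^c)\le C/\lambda_*,\qquad \mathbb E[e_U^2;\mathcal F]\le CN/M,\qquad \mathbb E[e_R^2;\mathcal F]\le C(N+B)/M.$$

*Proof.* Let $d=M/N\ge N+B$. The matrix
$$\Gamma=\mathbb E\hat\Gamma=(N\nu/2)^2\,U\Bigl(\sum_bR_b^\top R_b\Bigr)U^\top$$
has rank $D$, and its nonzero eigenvalues are at least $g=(N\nu/2)^2B/K^2$. Write $x_l=\bar x_l+z_l$ with $\bar x_l=\mathbb Ex_l$. Then $\hat\Gamma-\Gamma=L+L^\top+Q$, where
$$L=\sum_l\bar x_lz_l^\top,\qquad Q=\sum_l(z_lz_l^\top-\operatorname{diag}x_l).$$
Independence gives $\mathbb E\|L\|_F^2\le CN^3B\nu^3\le Cg^2/d$.

The entries in a row of $Q$ are centred and uncorrelated, with variance at most $CNB\nu^2$. On the diagonal this uses $\operatorname{Var}((x-\bar x)^2-x)=2\bar x^2$ for a Poisson variable $x$. Hence
$$\mathbb E\|Q\|_F^2\le Cg^2NB/d^2,\qquad \mathbb E\|QU\|_F^2\le Cg^2B/d^2\le Cg^2/d.$$
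By Markov's inequality, $\mathcal F=\{\|\hat\Gamma-\Gamma\|\le g/2\}$ fails with probability at most $C/\lambda_*$. On $\mathcal F$, the Davis–Kahan inequality gives $\|\hat U-U\|_F\le C\|(\hat\Gamma-\Gamma)U\|_F/g$. This proves the bound on $e_U$.

Given $X$, the mean of $\hat R_b$ is $\hat U^\top UR_bU^\top\hat U$, which is within $C\|\hat U-U\|_F$ of $R_b$. Its entries have variance at most $C/(N^2\nu)\le CB/M$. This proves the bound on $e_R$. Projection cannot increase either error, and rounding adds at most $C/M$. ∎

**Lemma B.2.** *There is a polynomial $p$ of degree $r\le C\log^2M$ such that $|p-\log|\le1/M$ on $[K^{-1},K^3]$ and $|p|,|p'|,|p''|\le C$ on $[-K^3,K^3]$.*

*Proof.* Multiply $\log$ by a standard cutoff built from $e^{-1/x}$, equal to zero below $1/(2K)$ and to one above $1/K$. The product $f$ is in the Gevrey class of order two, meaning that $|f^{(j)}|\le C^{j+1}(j!)^2$. So is the periodic function $f(K^3\cos\phi)$. Its Fourier coefficients, which are the Chebyshev coefficients of $f$, are therefore $O(e^{-c\sqrt j})$. The $j$th Chebyshev polynomial and its first two derivatives are $O(1+j^4)$ on $[-1,1]$. Truncating the series at $C\log^2M$ gives $p$. ∎

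**Resampling at a fixed pilot.** Put $F(x,R,y)=p(x^\top Ry)$ and
$$\tilde F_{uvb}=F(\xi_u,\hat R_b,\hat\xi_v)+F(\hat\xi_u,R_b,\hat\xi_v)+F(\hat\xi_u,\hat R_b,\xi_v)-2F(\hat\xi_u,\hat R_b,\hat\xi_v).$$
The difference $F(\xi_u,R_b,\xi_v)-\tilde F_{uvb}$ is a sum of two mixed second differences of $F$. Its absolute value is thus at most
$$C|\xi_u-\hat\xi_u||\xi_v-\hat\xi_v|+C\bigl(|\xi_u-\hat\xi_u|+|\xi_v-\hat\xi_v|\bigr)\|R_b-\hat R_b\|_F.$$

Let $P$ be the law of $Y^2$, and let $\tilde P$ be the Poisson law with means $\nu\exp\tilde F_{uvb}$. Two independent Poisson arrays with means $\mu_c,\mu_c'$ are within $(\sum_c(\sqrt{\mu_c}-\sqrt{\mu'_c})^2)^{1/2}$ in total variation. Since $\tilde F$ is bounded,
$$\|P-\tilde P\|_{TV}\le C\sqrt M\,(e_U^2+e_Ue_R+1/M).$$
The density of $\tilde P$ with respect to independent Poisson$(\nu)$ variables is a function of the Sums. Applying Sums and then Resample therefore preserves $\tilde P$, and moves $P$ by at most $2\|P-\tilde P\|_{TV}$.

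**Combining the halves.** The arrays $Y^1$ and $Y^2$ are independent. By Lemma B.1 and Cauchy–Schwarz, the law of $(Y^1,\tilde Y^2)$ is within
$$C/\lambda_*+C\sqrt{N(N+B)/M}\le C\lambda_*^{-1/2}$$
of $P\otimes P$. The step from $(Y^1,\tilde Y^2)$ to $(\tilde Y^1,\tilde Y^2)$ is the same kernel with the halves exchanged, so it at most doubles this bound.

The decoder redraws $\tilde Y^2$ from its exact conditional law given $(Y^1,\hat\vartheta_1,T_2,\hat\vartheta_2)$. This does not change the joint law of $(\tilde Y^1,\tilde Y^2)$. The failure symbol has probability at most $K^3/M$.

Finally, there are at most $C(N+B)(r+1)^{D^2}$ sums. Each is a multiple of $\lceil M\rceil^{-2r}$ bounded by $M^2K^{2r}$, so it takes $O(\log^3 M)$ bits. The pilots take $O((N+B)\log M)$ bits. ∎

## C Proof of Theorem 4.2

Constants $C$ in this section depend only on $\lambda_0$. Fix a small $\eta>0$, to be chosen from $\varepsilon$ and $\lambda_0$, and set
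$$\tau=\min(\eta^5,\eta^{-2}\sqrt\lambda).$$
Constants $C_\eta$ may also depend on $\eta$. We take $m$ large in terms of $\eta$ and $\lambda_0$. For a matrix $X$, we write $X_i$ for row $i$, $X^{\rm off}$ for the off-diagonal part and $\|X\|$ for the operator norm.

### C.1 The posterior

The cells form a graph $\mathcal C$, which is complete on $m$ vertices or complete bipartite with smaller side $m$. Put $\bar M=\lambda|\mathcal C|\in[M/2,M]$ and $s_i=n_i/|\mathcal C|$. Then
$$\sum_is_i=2,\qquad s_i\le2/m,\qquad \lambda n_i=\bar Ms_i\ge1,\qquad a_i\le\sqrt\tau\le1/8.$$
Given $\theta$, the counts are independent, with
$$A_{ij}\sim\operatorname{Poisson}\bigl(\lambda(\omega_{ij}+a_i\theta_i+a_j\theta_j)\bigr)$$
for known $\omega_{ij}\in[1/2,3/2]$.

In the pair family we also record in $A$ the loop counts $A_{ii}\sim\operatorname{Poisson}(\lambda\alpha_i)$, although loops are not cells and do not enter $\|A'-A\|_1$. Then $A$ is sufficient for $\theta$. Consequently, the law of $\theta$ given $(A,A')$ is the posterior given $A$. Moreover, the laws of $(\theta,A')$ and $(\theta,A)$ are within $\delta$ in total variation.

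The product $\gamma=a_ia_j=\tau/(\lambda\sqrt{n_in_j})$ is the same for all cells. The coefficient of $\theta_i\theta_j$ in $\log(\omega_{ij}+a_i\theta_i+a_j\theta_j)$ is $-\gamma w_{ij}$. Here $w_{ij}\in[1/4,16]$ is the average of $(\omega_{ij}+x+y)^{-2}$ over $|x|\le a_i$, $|y|\le a_j$. The posterior is therefore proportional to
$$\exp\bigl(h^\top\theta-\tfrac12\theta^\top J\theta\bigr),\qquad J_{ij}=\gamma w_{ij}A_{ij}\ \text{ on cells},$$
with $J$ zero elsewhere. Each $h_i$ is an affine function of the counts involving $i$, with coefficients in $[0,8a_i]$. Let $\mu=\mu(A)$ and $\Sigma$ be the posterior mean and covariance.

Define symmetric matrices supported on the cells by
$$W_{ij}=w_{ij}(A_{ij}-\lambda\omega_{ij})/\sqrt{\bar M},\qquad \bar W_{ij}=w_{ij}\lambda\omega_{ij}/\sqrt{\bar M}.$$
Then $J=\beta(W+\bar W)$ with $\beta=\gamma\sqrt{\bar M}$, and $|\bar W_i|^2\le C\lambda s_i$. Since $|\mathcal C|\le n_in_j\le2|\mathcal C|$ on cells,
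$$\frac{\tau}{\sqrt{2\lambda}}\le\beta\le\frac\tau{\sqrt\lambda},\qquad\text{so}\qquad \frac{\eta^5}{\sqrt{2\lambda_0}}\le\beta\le\eta^{-2}.\tag{1}$$

**Lemma C.1.** *For $p=1,2,3$, we have $\mathbb E|W_i|^{2p}\le Cs_i^p$ and $\mathbb E\operatorname{tr}W^{2p}\le Cm^{1-p}$.*

*Proof.* Condition on $\theta$, and write $W=W^0+W^1$ with $W^1=\mathbb E[W\mid\theta]$. The entries of $\sqrt{\bar M}W$ and $\sqrt{\bar M}W^0$ have second, fourth and sixth moments at most $C\lambda$. Expanding the power and using $\lambda n_i\ge1$ proves the row bound for both $W$ and $W^0$.

The matrix Khintchine inequality [15] states that
$$\mathbb E\operatorname{tr}\Bigl(\sum_c\epsilon_cX_c\Bigr)^{2p}\le C_p\operatorname{tr}\Bigl(\sum_cX_c^2\Bigr)^p$$
for fixed symmetric $X_c$ and independent uniform signs $\epsilon_c$. After symmetrization, with one summand per cell, it gives
$$\mathbb E\operatorname{tr}(W^0)^{2p}\le C\sum_i\mathbb E|W_i^0|^{2p}\le Cm^{1-p}.$$
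Also $\|W^1\|_F^2\le C\lambda^2\sum_in_ia_i^2/\bar M\le C/m$. The triangle inequality for Schatten norms completes the proof. ∎

Let $\mathcal O=\{\|J\|\le1/4\}$. Since $\|J\|\le\beta\|W\|+C\tau$, Lemma C.1 gives $\mathbb P(\mathcal O^c)\le C_\eta m^{-2}$.

We use the following result [14, Theorem 1]. For a law on sign vectors proportional to $\exp(h^\top\theta+\frac12\theta^\top J_0\theta)$, with $0\preceq J_0\prec I$ and any $h$,
$$(1-\|J_0\|)\operatorname{Var}f\le\sum_i\mathbb E\operatorname{Var}(f\mid\theta_{-i}).$$
On $\mathcal O$, apply this to the posterior with $J_0=I/4-J$. Put $e=\theta-\mu$. We obtain, for every symmetric $H$,
$$\Sigma\preceq2I,\qquad \operatorname{Var}(e^\top He\mid A)\le16\|H\|_F^2.\tag{2}$$
The first bound comes from linear $f$. The second follows from the first, because half the difference between the values of $e^\top He$ at $\theta_i=1$ and $\theta_i=-1$ is $2\sum_{j\ne i}H_{ij}e_j-2\mu_iH_{ii}$.

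### C.2 The posterior covariance

**Lemma C.2.**

*(a)* $\mathbb E[\|\Sigma^{\rm off}+J\|_F;\mathcal O]\le C\beta(\tau^{1/4}+\beta m^{-1/2})$.

*(b) For every fixed nonnegative vector $\kappa$ there is a random variable $V$ such that*
$$\operatorname{Var}V\le C|\kappa|^2,\qquad \mathbb E\Bigl|\sum_i\kappa_i\Sigma_{ii}-V\Bigr|\le C\beta\sqrt\tau\,|\kappa|.$$

*Proof.* **Local fields.** Put $z_i=h_i-(J\theta)_i$, so that $\mathbb E[\theta_i\mid A,\theta_{-i}]=\tanh z_i$. Write $z_i=g_i-y_i$, where
$$g_i=h_i-\lambda\gamma\sum_{j\sim i}w_{ij}a_j,\qquad y_i=(J\theta)_i-\lambda\gamma\sum_{j\sim i}w_{ij}a_j.$$
Then
$$\frac{y_i}\gamma=\sum_{j\sim i}w_{ij}\theta_j\bigl(A_{ij}-\mathbb E[A_{ij}\mid\theta]\bigr)+\lambda\sum_{j\sim i}w_{ij}(\omega_{ij}+a_i\theta_i)\theta_j.$$
The first sum has independent centred terms given $\theta$, and the second has independent centred terms given $\theta_i$. Computing fourth moments gives
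$$\|y_i\|_{L^4}\le C\gamma\sqrt{\lambda n_i}=C\beta\sqrt{s_i}\le C\tau.\tag{3}$$

Next, $2z_i$ is the log-likelihood ratio of $\theta_i=1$ to $\theta_i=-1$. Given $\theta$, it is a sum of at most $n_i+1$ independent Poisson log-likelihood ratios. In each, the two rates are of order $\lambda$ and differ by $2\lambda a_i$, so the mean and variance are $O(\lambda a_i^2)$. Hence $\mathbb Ez_i^2\le C\tau$. Together with (3) and $\mu_i=\mathbb E[\tanh z_i\mid A]$, this gives
$$\mathbb E(z_i^2+g_i^2+\mu_i^2)\le C\tau.\tag{4}$$

**Part (a).** Let $\psi(z)=z-\tanh z$ and $Q_{ij}=\operatorname{Cov}(\psi(z_i),\theta_j\mid A)$. For $j\ne i$,
$$\Sigma_{ij}=\operatorname{Cov}(\tanh z_i,\theta_j\mid A)=-(J\Sigma)_{ij}-Q_{ij}.$$
Substitute $\Sigma=I-\operatorname{diag}(\mu_i^2)+(\Sigma^{\rm off}+J)-J$ on the right. On $\mathcal O$ we get
$$\tfrac34\|\Sigma^{\rm off}+J\|_F\le\|J^2\|_F+\|J\operatorname{diag}(\mu_i^2)\|_F+\|Q\|_F.$$
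By Lemma C.1 and (1),
$$\mathbb E\|J^2\|_F\le C\beta^2(m^{-1/2}+\lambda)\le C\beta(\beta m^{-1/2}+\tau).$$
By Cauchy–Schwarz and (4), the square of the second term has mean $\sum_i\mathbb E|J_i|^2\mu_i^4\le C\beta^2\sqrt\tau$.

For the third term, use (2), the identity $\psi'=\tanh^2$, and the fact that $g_i$ is a function of $A$. On $\mathcal O$,
$$|Q_i|^2\le2\,\mathbb E[(\psi(z_i)-\psi(g_i))^2\mid A]\le2\,\mathbb E[y_i^2(|z_i|+|g_i|)\mid A].$$
By (3) and (4), $\mathbb E[\|Q\|_F^2;\mathcal O]\le C\beta^2\sqrt\tau$. This proves (a).

**Part (b).** Take $V=\sum_i\kappa_i(1-\tanh^2g_i)$. We have $\Sigma_{ii}=1-\mu_i^2$ and $\|\mu_i-\tanh g_i\|_{L^2}\le\|y_i\|_{L^2}$. By (3) and (4), the mean absolute error is at most
$$C\beta\sqrt\tau\sum_i\kappa_i\sqrt{s_i}\le C\beta\sqrt\tau|\kappa|.$$

As a function of $A_{ij}$, the variable $V$ is Lipschitz with constant $8(\kappa_ia_i+\kappa_ja_j)$. The Efron–Stein inequality gives $\operatorname{Var}(V\mid\theta)\le C\tau|\kappa|^2$.

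Flipping $\theta_j$ changes each rate involving $j$ by $2\lambda a_j$. By monotone coupling, it changes $\mathbb E[V\mid\theta]$ by at most $C(\tau\kappa_j+\lambda\gamma\sum_{i\sim j}\kappa_i)$. By Cauchy–Schwarz and $\lambda^2\gamma^2n_in_j=\tau^2$, the squares of these bounds sum to at most $C\tau^2|\kappa|^2$. A second application of Efron–Stein bounds $\operatorname{Var}\mathbb E[V\mid\theta]$ and proves (b). ∎

### C.3 Ellipsoids with a common diagonal

Put $\sigma^2=2|\mathcal C|^{-1}\sum_{\{i,j\}\in\mathcal C}w_{ij}^2\omega_{ij}\le C$. Call an index $i$ *heavy* if $|W_i|^2>s_i/\eta^3$. Let $\mathcal G$ be the set of tables satisfying:

1. $\bigl|\|W\|_F^2-\sigma^2\bigr|\le\eta$ and $|\langle W,\bar W\rangle|\le\eta$;
2. $\operatorname{tr}W^4\le1/(\eta m)$ and $\operatorname{tr}W^6\le1/(\eta m^2)$;
3. $\sum_{i\text{ heavy}}|W_i|^2\le\eta^2$.

We claim that $\mathbb P(A\notin\mathcal G)\le C\eta$. Given $\theta$, the variables $\|W^0\|_F^2$ and $\langle W^0,\bar W\rangle$ have means $\sigma^2+O(\sqrt\tau)$ and $0$. Their variances are $O(1/\bar M)=O(1/m)$. Since $\|W^1\|_F^2\le C/m$, Chebyshev's inequality handles condition 1. Lemma C.1 and Markov's inequality handle condition 2. They also handle condition 3, whose left side has mean at most $\eta^3\sum_i\mathbb E|W_i|^4/s_i\le C\eta^3$.

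**Lemma C.3.** *Put $\kappa_i=2\eta^{-3/2}\sqrt m\,s_i$, so that $|\kappa|\le4\eta^{-3/2}$. To every table one can assign a positive semidefinite matrix $H=\operatorname{diag}\kappa+G$, where $G$ has zero diagonal, such that*
$$\|G\|_F\le C,\qquad\|H\|\le C_\eta m^{-1/6},$$
*with $\|G-W\|_F\le3\eta$ on $\mathcal G$ and $G=0$ outside $\mathcal G$.*

*Proof.* Only tables in $\mathcal G$ need attention. Let $\Pi$ project onto the coordinates that are not heavy, and put $\tilde W=\Pi W\Pi$. Condition 3 gives $\|W-\tilde W\|_F\le\sqrt2\eta$.

Let $\Delta=I/2$ in the complete case. In the bipartite case, let $\Delta$ project onto a side of size $m$. In both cases $\Delta\tilde W+\tilde W\Delta=\tilde W$ and $\Delta_{ii}\le ms_i$. With $\ell=\eta^{3/2}\sqrt m$, set
$$H_0=\ell^{-1}(I+\ell\tilde W)\Delta(I+\ell\tilde W)=\Delta/\ell+\tilde W+\ell\,\tilde W\Delta\tilde W\succeq0.$$
Its diagonal entries are at most $ms_i/\ell+\ell s_i/\eta^3=\kappa_i$. Raise them to $\kappa_i$ to obtain $H$.

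Since $0\preceq\tilde W\Delta\tilde W\preceq\Pi W^2\Pi$, condition 2 gives $\ell\|\tilde W\Delta\tilde W\|_F\le\eta$. This proves the bounds on $G$. Condition 2 also gives $\|W\|\le C_\eta m^{-1/3}$, which proves the bound on $\|H\|$. ∎

### C.4 Comparing the two tables

Let $W',G',H',\mu'$ be computed from $A'$, and define
$$\Phi=(\theta-\mu)^\top H(\theta-\mu),\qquad \Phi'=(\theta-\mu')^\top H'(\theta-\mu').$$
These are the same function evaluated at $(\theta,A)$ and at $(\theta,A')$.

**Moving the centre gains little.** Put $v=\mu-\mu'$ and $\zeta=v^\top H'e/(v^\top H'v)^{1/2}$, with $\zeta=0$ if $H'v=0$. Completing the square gives $\Phi'\ge e^\top H'e-\zeta^2$. By (2), on $\mathcal O$,
$$\mathbb E[\zeta^2\mid A,A']\le2\|H'\|\le C_\eta m^{-1/6}.$$

**Changing the shape has a cost.** We have
$$\mathbb E[e^\top H'e\mid A,A']=\sum_i\kappa_i\Sigma_{ii}+\langle G',\Sigma^{\rm off}+J\rangle-\beta\langle G',W+\bar W\rangle,\tag{5}$$
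and the same identity holds with $H,G$ in place of $H',G'$. Put
$$\Psi=\sigma^2-\langle G,W+\bar W\rangle,\qquad\Psi'=\sigma^2-\langle G',W+\bar W\rangle,$$
$$\mathcal D=\tfrac12\|W-W'\|_F^2\,\mathbf 1\{A,A'\in\mathcal G\}\le C.$$
Condition 1 and Lemmas C.1 and C.3 give
$$\mathbb E|\Psi|\le C\eta,\qquad\mathbb E\Psi'^2\le C,\qquad|\Psi'-\mathcal D|\le C\eta\ \text{ when }A,A'\in\mathcal G.\tag{6}$$

Take $V$ from Lemma C.2(b), and put $t_0=\mathbb EV-\beta\sigma^2$. Define
$$Z'=V-\mathbb EV+\bigl(e^\top H'e-\mathbb E[e^\top H'e\mid A,A']\bigr)\mathbf 1_{\mathcal O},$$
and define $Z$ in the same way with $H$. By (2), both have mean zero and variance at most $C\eta^{-3}$. Collect the remaining errors in
$$E=|\Psi|+\beta^{-1}\Bigl(\Bigl|\sum_i\kappa_i\Sigma_{ii}-V\Bigr|+C\|\Sigma^{\rm off}+J\|_F+\zeta^2\Bigr)\mathbf 1_{\mathcal O}.$$
Lemma C.2, (1) and $\tau\le\eta^5$ give $\mathbb EE\le C\eta$ for large $m$. By (5), on $\mathcal O$,
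$$\Phi-t_0\le Z+\beta E,\qquad\Phi'-t_0\ge Z'+\beta\Psi'-\beta E.\tag{7}$$

We now show that, if $\lambda$ or $\delta$ is small enough,
$$\mathbb P\bigl(A,A'\in\mathcal G,\ \mathcal D\le C\eta^{1/4}\bigr)\ge1-\delta-C\eta^{1/4}.\tag{8}$$

**Small occupancy.** Suppose $\lambda\le\eta^{14}$. Then (1) gives $\beta\ge\eta^{-2}/\sqrt2$, so $\mathbb E(|Z|+|Z'|)/\beta\le C\sqrt\eta$. By (7) and Markov's inequality, the event
$$\{A\in\mathcal G,\ \Phi\le t_0+\beta\eta^{1/4}\}$$
has probability at least $1-C\eta^{1/4}$. The corresponding event for $(\theta,A')$ thus has probability at least $1-\delta-C\eta^{1/4}$.

Intersect the latter event with $\mathcal O$, with $\{A\in\mathcal G\}$ and with $\{|Z'|/\beta+E\le\eta^{1/4}\}$. This loses probability at most $C\eta^{1/4}$. On the intersection, (7) gives $\Psi'\le2\eta^{1/4}$, and (6) yields (8).

**Small error.** Suppose $\delta\le\eta$. Then $\mathbb P(A'\notin\mathcal G)\le C\eta$, so (6) and Cauchy–Schwarz give $\mathbb E|\Psi'-\mathcal D|\le C\sqrt\eta$.

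Let $f$ clip its argument to $[-L,L]$. It is nondecreasing and 1-Lipschitz, and $|f(x)-x|\le x^2/L$. Hence (7) implies
$$\mathbb Ef(\Phi-t_0)\le C\beta\eta+C_\eta/L+2L\,\mathbb P(\mathcal O^c),$$
$$\mathbb Ef(\Phi'-t_0)\ge\beta\,\mathbb E\mathcal D-C\beta\sqrt\eta-C_\eta/L-2L\,\mathbb P(\mathcal O^c).$$
The left sides differ by at most $2L\delta$. By (1), $\beta$ is bounded below in terms of $\eta$ and $\lambda_0$. Choose $L$ large, and then require $\delta$ to be small and $m$ large, all in terms of $\eta$ and $\lambda_0$. We obtain $\mathbb E\mathcal D\le C\sqrt\eta$, and (8) follows from Markov's inequality.

**Conclusion.** The counts are integers and $w_{ij}\ge1/4$. On the event in (8),
$$\|A'-A\|_1\le\sum_{\{i,j\}\in\mathcal C}(A'_{ij}-A_{ij})^2\le16\bar M\mathcal D\le C\eta^{1/4}M.$$
Choose $\eta$ with $C\eta^{1/4}\le\varepsilon$. Then choose $c\le\eta^{14}$ small enough for the small-error case. This also ensures $\tau\le\sqrt\lambda/c$. ∎

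## D Proofs of Theorem 4.3 and Corollary 5.1

**The families lie in $\mathcal P$.** We have $\alpha_i\in[1/8,3/8]$ for odd $i$ and $\alpha_i\in[5/8,7/8]$ for even $i$. Let $\bar\alpha$ and $\varsigma$ be the empirical mean and standard deviation of the node values. Then $1/9\le\varsigma\le3/8$. In the time family, the standard deviation $\varsigma'$ of the bin values obeys the same bounds.

Take $\xi_u=(1,(\alpha_u-\bar\alpha)/\varsigma)^\top$. For the pair and time families respectively, take
$$R_b=\begin{pmatrix}2\bar\alpha&\varsigma\\ \varsigma&0\end{pmatrix},\qquad R_b=\begin{pmatrix}\bar\alpha+\alpha_b&\varsigma\\0&0\end{pmatrix}.$$
Then $U$ has orthonormal columns, $|\xi_u|\le7$, $\|R_b\|_F\le2$ and $\xi_u^\top R_b\xi_v\ge1/4$. The matrix $B^{-1}\sum_bR_b^\top R_b$ has trace at most $4$ and determinant $\varsigma^4$ or $\varsigma^2\varsigma'^2$. Its smallest eigenvalue is therefore at least $162^{-2}\ge K^{-2}$.

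**Counting.** Use the pair family if $B\le N$, and the time family otherwise. Then $m=N$ and $\lambda_*\le\lambda\le4\lambda_*$.

For $0<x\le1/2$, the number of integer vectors on $\mathcal C$ with $\ell_1$ norm at most $\varepsilon M$ is at most
$$x^{-\varepsilon M}\Bigl(\frac{1+x}{1-x}\Bigr)^{|\mathcal C|}\le x^{-\varepsilon M}e^{3x|\mathcal C|}.$$
Take $\varepsilon$ small and $x=\varepsilon\lambda$. Sum over the outputs of the encoder, bounding the conditional probability of each by one. For any set $\mathcal A$ of tables on $\mathcal C$, this gives
$$\mathbb P\bigl(A\in\mathcal A,\ \|A'-A\|_1\le\varepsilon M\bigr)\le2^k\Bigl(\frac{e^3}{\varepsilon\lambda}\Bigr)^{\varepsilon M}\max_{a\in\mathcal A}\mathbb P(A=a).\tag{9}$$

**Part (b).** Fix a small $\varepsilon<1-\limsup\delta$, and take $\tau$ from Theorem 4.2. Since $\tau\to0$, the total count is $(1+o_{\mathbb P}(1))M$. Let $\mathcal A$ be the set of tables with total at least $(1-\varepsilon)M$.

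By Theorem 4.2, the left side of (9) is bounded away from zero. Every rate is at most $2\lambda$, which is eventually below one, so the maximum in (9) is at most $(2\lambda)^{(1-\varepsilon)M}$. Therefore
$$k\ge(1-2\varepsilon-o(1))\,M\log_2(1/\lambda).$$
Let $\varepsilon\downarrow0$.

**Part (a).** Suppose $k/M\to0$ along a subsequence. By (b), we may pass to a further subsequence on which $\lambda\to\lambda_1>0$. Given $\theta$, each count then has largest atom at most $e^{-c_1}$, where $c_1>0$ depends only on $\lambda_1$. Taking $\mathcal A$ to be all tables in (9), and using Theorem 4.2, gives
$$k\log2\ge c_1M/2-\varepsilon M\log\bigl(e^3/(\varepsilon\lambda)\bigr)-O(1).$$
For small $\varepsilon$ this is a contradiction.

**Part (c).** The value of $\tau$ used in (b) is $O(\sqrt\lambda)$, so that family eventually lies in $\mathcal P_0$. This proves the lower bound on $\mathcal P_0$.

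For the upper bound, the table with its loop counts is exactly sufficient on $\mathcal P_0$. It has $n=(1+o(1))M/\lambda$ entries. Uniformly on $\mathcal P_0$, its total is at most some integer $L=(1+o(1))M$ with probability tending to one. Storing it in that case takes
$$\log_2\binom{n+L}{L}=(1+o(1))\,M\log_2(1/\lambda_*)$$
bits. ∎

**Proof of Corollary 5.1.** We may assume $q\le M$. Map $Y$ to the Gaussian experiment. Record the cube containing the result in a grid of mesh $\epsilon_0=M^{-C_0-2}$, using a failure symbol outside $[-M^{C_0+2},M^{C_0+2}]^q$. This takes $O(q\log M)$ bits, and failure has vanishing probability.

The decoder draws a uniform point of the cube and maps it back to a network. Averaging a Gaussian density $f$ over the cubes changes it in $L^1$ by at most
$$C\epsilon_0\sum_{i\le q}\|\partial_if\|_1\le C\epsilon_0\,qM^{C_0/2}=o(1).$$
The code therefore has vanishing error, and Theorem 4.3(a) gives $q\log M=\Omega(M)$. ∎
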